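# Dispatching to Two Nonpreemptive LCFS Queues Comes Within Logarithmic Factors of SRPT in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

A size- and state-aware dispatcher sends each arriving job to one of $n$ queues, knowing the job's size and the contents of the queues. For M/G arrivals at load $1-\varepsilon$ and FCFS (First-Come First-Served) queues, Xie, Grosof, and Scully proved that every dispatcher has mean response time $\Omega(1/\varepsilon)$. This can be polynomially worse than SRPT (Shortest Remaining Processing Time) scheduling. One might blame the servers, which never preempt and never look at job sizes.

We show that the polynomial gap can be closed with both restrictions in place. Fix $n\ge2$ and any job size distribution with finite variance, and let $L=\log(1/\varepsilon)$. If two of the servers use nonpreemptive LCFS (Last-Come First-Served) order, then a new policy, *PILE*, is within a factor $O(L^2)$ of resource-pooled SRPT as $\varepsilon\downarrow0$. We also prove lower bounds for all dispatching policies. For power-law tails of index $\alpha>2$, our bounds match up to constants. With one LCFS server, the optimal mean response time is $\Theta((L/\varepsilon)^{1-1/\alpha})$, still polynomially worse than SRPT. With two or more, it is $\Theta(L)$ times that of SRPT.

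## 1 Introduction

A dispatcher decides where each job waits, but not when it is served. Even so, it can favor small jobs through its choice of queues. Xie, Grosof, and Scully [1] determined how much this achieves with FCFS servers. They proved a lower bound of the form $K/\varepsilon-O(1)$ on mean response time, and their CARD policy attains the constant $K$.

They also observed that FCFS dispatching cannot in general match SRPT, the optimal single-server scheduler [2]. The gap can be large: for power-law tails of index $\alpha>2$, SRPT's mean response time has order $\varepsilon^{-(\alpha-2)/(\alpha-1)}$ [3]. The dispatchers of [4, 5] do match SRPT, but they rely on each server to prioritize by size. This leaves the following question.

> How close can dispatching get to SRPT if the servers never preempt and never look at job sizes?

### 1.1 Our contributions

We keep the model of [1], with one change: $\ell$ of the $n$ servers start their newest waiting job instead of their oldest.

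- We give a policy, *PILE (Prioritization by Iterated LCFS Exchange)*. For $\ell\ge2$ and every finite-variance size distribution, it is within a factor $O(L^2)$ of SRPT in heavy traffic (Theorem 3.2).
- We give lower bounds for every dispatching policy (Theorem 3.1). For power-law tails, they show that one factor of $L$ is unavoidable and that one LCFS server is not enough.

For fixed $n$ and $\mathbb P[S>x]=\Theta(x^{-\alpha})$ with $\alpha>2$, the resulting orders are as follows (Theorem 3.3).

| System | Optimal mean response time |
|---|---|
| All servers FCFS [1] | $\Theta(1/\varepsilon)$ |
| One LCFS server | $\Theta\big((L/\varepsilon)^{1-1/\alpha}\big)$ |
| Two or more LCFS servers | $\Theta\big(L\,\varepsilon^{-(\alpha-2)/(\alpha-1)}\big)$ |
| Resource-pooled SRPT [3] | $\Theta\big(\varepsilon^{-(\alpha-2)/(\alpha-1)}\big)$ |

**Why the service order matters.** Under random, round-robin, or shortest-queue dispatching, FCFS and nonpreemptive LCFS have the same mean response time. A size-aware dispatcher can exploit the difference between them. By continually supplying an LCFS server with new jobs, it can hold a chosen large job in the queue for a very long time. This lets it store the system's backlog in a few large jobs.

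**Scope.** Our results concern the order of the mean as $\varepsilon\downarrow0$, and we have not optimized constants. The gains are for heavy tails. With exponential sizes, FCFS is already within a factor $O(L)$ of SRPT.

**Outline.** Section 2 gives the model and the policy, and Section 3 states the results. Section 4 proves the lower bounds. Sections 5 and 6 analyze PILE.

### 1.2 Related Work

**FCFS dispatching.** The closest work is [1]. We take two ideas from it: that one should make the waiting jobs as large as possible, and that a server's work can be regulated with a threshold and a random substream of arrivals. Xie, Hyytiä, and Righter [6] later studied a fluid version of the FCFS problem.

**LCFS queues.** Hyytiä, Aalto, and Penttinen [7, 8] derive dispatching heuristics for preemptive LCFS servers by one step of policy iteration. Huang et al. [9] use LCFS order to leave a standing backlog at the bottom of a queue, which gives small delay to all but a small fraction of the traffic. Our objective counts every job, including those left at the bottom. LCFS queues are closely tied to branching processes [10], and our Lemma 4.2 is inspired by first-moment bounds for branching random walks [11].

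**Scheduling with coarse priorities.** Chen and Dong [12] and Liu et al. [13] study how closely schedulers with few priority classes or little size information approach SRPT. There, the server enforces the priorities. Here, the dispatcher must create them.

**Tools and methodology.** PILE's rebuilding schedule resembles the logarithmic method of Bentley and Saxe [14], and its alternation between servers resembles the Towers of Hanoi. Our comparison with SRPT uses a dyadic form of the relation between work and number of jobs in [15].

## 2 System Model and the PILE Policy

### 2.1 Model Description

There are $n\ge2$ nonidling, nonpreemptive servers, each of speed $1/n$. Servers $1,\dots,\ell$ use LCFS, and the others use FCFS. Jobs arrive as a Poisson process of rate $\lambda=1-\varepsilon$. Sizes are i.i.d. copies of $S>0$, with $\mathbb E[S]=1$ and $\mathbb E[S^2]<\infty$. The system starts empty.

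Each job is dispatched on arrival. The decision may use the job's size, the whole past, and randomization. The policy may depend on $\varepsilon$ and on the distribution of $S$.

At server $i$, let $N_i$ be the number of jobs, $W_i$ the remaining work, and $R_i$ the remaining work of the job in service. Let $N=\sum_iN_i$ and $W=\sum_iW_i$, and let $I$ be the fraction of idle servers. For a process $X$, write
$$\langle X\rangle_t=\frac1t\int_0^t\mathbb E[X(u)]\,du.$$
Following Little's law, the mean response time of policy $\pi$ is $\mathbb E[T_\pi]=\limsup_{t\to\infty}\langle N\rangle_t/\lambda$. We write $\mathbb E[T^*]$ for the infimum over policies. The benchmark $\mathbb E[T_{\rm SRPT}]$ refers to a single SRPT server of speed 1 with the same arrivals.

### 2.2 Defining the PILE Policy

**Parameters.** Fix $\gamma\in(0,1]$ small enough that $\mathbb E[1-e^{-\gamma S}]>\gamma(n-1)/n$. Set
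$$B=10L/\gamma,\qquad a=1/(4n).$$
PILE has two inputs: a number of levels $D\ge0$ and a base size $h\ge2B$. For $j\ge1$, let
$$h_j=2^{j-1}h,\qquad r_j=\mathbb E[S\,\mathbf 1(h_j\le S\le\varepsilon^{-2})].$$
The inputs are *admissible* if $\ell\ge\min\{D,2\}$ and $r_j\ge\varepsilon$ for $1\le j\le D$. For $0\le j<D$, let
$$q_j=\sum_{i=1}^{j+1}\frac1{r_i},\qquad m_j=\min\{D,(D-j)^2\},\qquad b_j=4nB+A\sum_{i=0}^jm_iq_i.$$
Here $A\ge1$ is a constant chosen in Lemma 6.2. For admissible inputs and small $\varepsilon$,
$$D=O(L),\qquad 4nB\le b_0\le\dots\le b_{D-1}\le\varepsilon^{-2},\qquad \sum_{j<D}\frac{q_j}{b_j}\le\frac3A.\tag{2.1}$$

**Blocks.** PILE groups some waiting jobs at servers 1 and 2 into *blocks*, each with a *level* in $\{1,\dots,D\}$. The newest job of a block is its *head*, and the block's *size* is its total work. Jobs outside blocks are *live*. To *thaw* a block is to declare its jobs live. Blocks exist only in the dispatcher's records, and the servers ignore them.

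Let $H_i$ be the live work at server $i$, and let $V_0=\sum_iH_i$. Let $V_j$ be $V_0$ plus the total size of blocks of level at most $j$. Thus $V_D=W$.

**Homes and the target.** Each level $j\in\{0,\dots,D-1\}$ keeps a number $v_j$, initially zero. The level is *active* if $v_j>0$. Each level also has a *home* server $\chi_j\in\{1,2\}$, defined by
$$\chi_D=1,\qquad \chi_j=\begin{cases}3-\chi_{j+1}&\text{if level $j$ is active,}\\ \chi_{j+1}&\text{otherwise.}\end{cases}$$
If $j$ is the lowest active level, PILE is in *mode $j$* and the *target* is server $\chi_{j+1}$. In mode $j$,
$$\chi_0=\dots=\chi_j\ne\chi_{j+1}.\tag{2.2}$$
The target $i$ is *ready* if $H_i\le2B$ and $R_i>a$.

**Dispatching.** A job of size $s$ is handled as follows.

1. In mode $j$, if the target is ready and $h_{j+1}\le s\le\varepsilon^{-2}$, send the job to the target. It and all live jobs waiting there become a block of level $j+1$.
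2. If $s\le B$, exclude one server with the most live work and choose a server $i$ uniformly from the rest. If $H_i\le B$, send the job there.
3. In all other cases, send the job to server $\chi_0$.

**Bookkeeping.** The following steps are applied, in this order, whenever their conditions hold.

- *Leak.* If the head of a block enters service, thaw that block.
- *Release.* Call level $j<D$ *drained* if $V_0\le nB$ and no block has level at most $j$. Set $v_j=0$ for every drained level. Then, if $V_0\le nB$ and a block exists, thaw the newest block of the lowest level present.
- *Rebuild.* If $V_j>b_j+2v_j$ for some $j<D$, take the largest such $j$ and let $v=V_j$. Thaw all blocks of level at most $j$, and set $v_0=\dots=v_j=v$. We call this a rebuild of level $j$ and size $v$.

### 2.3 Key Definitions and Conventions

Let $G(x)=\mathbb E[S\,\mathbf 1(S\ge x)]$, and note that $G(x)\le\mathbb E[S^2]/x$.

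Throughout, $\varepsilon$ is sufficiently small. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$, the distribution of $S$, and constants named in the statement being proved.

The *drift* of a process is its time derivative plus $\lambda$ times its expected jump at an arrival. We integrate drift bounds using Dynkin's formula. For nonnegative potentials, localization and Fatou's lemma justify this. We never assume stationarity.

## 3 Main Results and Key Ideas

We begin with the lower bounds.

**Theorem 3.1.** *Fix $C_0<\infty$. Suppose $x>0$ and $\theta\in(0,1]$, which may depend on $\varepsilon$, satisfy*
$$\mathbb E\big[(S+S^2)e^{\theta\min\{S,x\}}\big]\le C_0.\tag{3.1}$$
*For small $\varepsilon$, every dispatching policy $\pi$ satisfies the following.*

*(a) For any $\ell$, if $(n+1)G(x)\le\varepsilon$, then $\mathbb E[T_\pi]\ge c\,\theta/\varepsilon$.*

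*(b) For $\ell=1$, if $nG(x)G(1/\theta)\le\varepsilon$, then $\mathbb E[T_\pi]\ge c\min\{\theta/\varepsilon,\,1/G(x)\}$.*

*Proof.* See Section 4.

The next result is the guarantee for PILE.

**Theorem 3.2.** *Let $\ell\ge2$ and $\mathbb E[S^2]<\infty$. Take $h=2B$, and let $D$ be the largest $j$ with $r_j\ge\varepsilon$, or $0$ if there is none. As $\varepsilon\downarrow0$,*
$$\mathbb E[T_{\rm PILE}]\le O(L^2)\,\mathbb E[T_{\rm SRPT}].$$
*The factor improves to $O(L)$ if there are constants $\eta,C_1>0$ such that*
$$G(y)\le C_1(x/y)^{1+\eta}G(x)\quad\text{for all }y\ge x\ge1.\tag{3.2}$$

*Proof.* See Sections 5 and 6.

Our bounds match for power laws, and also for heavy-tailed Weibull distributions such as those simulated in [1].

**Theorem 3.3.** *Fix $n\ge2$ and let $\varepsilon\downarrow0$.*

*(a) If $\mathbb P[S>x]=\Theta(x^{-\alpha})$ with $\alpha>2$, then*
$$\mathbb E[T^*]=\begin{cases}\Theta\big((L/\varepsilon)^{1-1/\alpha}\big)&\text{if }\ell=1,\\[2pt] \Theta\big(L\,\varepsilon^{-(\alpha-2)/(\alpha-1)}\big)=\Theta(L)\,\mathbb E[T_{\rm SRPT}]&\text{if }\ell\ge2.\end{cases}$$

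*(b) If $\mathbb P[S>x]=e^{-(x/x_0)^\beta}$ with $0<\beta<1$, and $\ell\ge1$, then $\mathbb E[T^*]=\Theta(L^{1-1/\beta}/\varepsilon)$.*

*PILE, with suitable inputs, attains each of these orders.*

*Proof.* See Section 6.4.

### 3.1 Intuition for the Lower Bounds

Suppose an LCFS server holds a large job while the dispatcher waits for another one. Under a power law, the wait is polynomially long. To keep the stored job out of service for that long, the dispatcher needs logarithmically many jobs on top of it. The next large job then buries these jobs as well. This accounts for the factor $L$.

With one LCFS server there is a second cost. Jobs of size at least $x$ bring in work only at rate $G(x)$. Faster fluctuations of the backlog, of order $1/G(x)$, must be held elsewhere. The only other places are FCFS queues, where the number of jobs is proportional to the work.

### 3.2 Intuition for the Upper Bound on PILE

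Two LCFS servers can exchange a pile of small jobs for a pile of larger ones. One server stores large arrivals while the other works through the old pile. Then they swap roles and repeat with twice the size. No job moves between servers. Only the composition of the backlog changes.

During a slow exchange, new small jobs accumulate and need faster exchanges of their own. The thresholds $b_j$ keep the total time spent on these interruptions to a small fraction. An exchange of $v$ work then takes time proportional to $v$, so its holding cost is proportional to $v^2$. A martingale bound shows that the sum of these squares grows only linearly in time, which is why finite variance suffices.

## 4 Lower Bounds for All Policies

We first record some elementary bounds.

**Lemma 4.1.** *Under any policy,*
$$\sum_i\langle R_i\rangle_t\le n\mathbb E[S^2],\qquad \sum_i\langle\mathbf 1(R_i>x)\rangle_t\le nG(x).$$
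*At an FCFS server, $\langle N_i\rangle_t\le n(1+\langle W_i\rangle_t)$ and $\langle W_i\rangle_t\le C(1+\langle N_i\rangle_t)$.*

*Proof.* A job of size $s$ is in service for time $ns$, which gives the first two bounds. If it is sent to FCFS server $i$, it stays for time $n(W_i+s)$. Summing over all arrivals gives the third bound. Applying the same sum to the work of jobs of size at least $y$ gives
$$\langle W_i\rangle_t\le y\langle N_i\rangle_t+nG(y)\langle W_i\rangle_t+n\mathbb E[S^2].$$
Choose $y$ with $nG(y)\le1/2$. ∎

The next lemma limits which jobs can accumulate at an LCFS server. We use it for both the lower and the upper bounds.

**Lemma 4.2.** *Let $\xi$ be continuous and nondecreasing, with $\xi(0)=1$ and $\mathbb E[(S+S^2)\xi(S)]\le C_0$. There is $z\in(0,1/2)$, depending only on $n$ and $C_0$, with the following property.*

*Give each job that joins the waiting line of LCFS server $i$ a bounded weight $w=w'+w''$, fixed on arrival, with $w'>0$ and $w''\ge0$. Suppose that whenever the server is busy, the next arrival satisfies, given the past,*
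$$\mathbb E[w'\mid\text{sent to }i]\le z,\qquad \Big(1+\int_0^{R_i}\xi\Big)\,\mathbb E[w''\mathbf 1(\text{sent to }i)]\le z\,\xi(R_i).$$
*Then the product $\Pi$ of the weights of the waiting jobs satisfies $\langle\log\Pi\rangle_t\le C$.*

*Proof.* Set $\delta=e^{-16n^2C_0}/C_0$ and $z=\delta/(4n)$, and define
$$g(r)=1-e^{-2nr}+\delta\int_0^r\xi.$$
Since $\int_0^{r/2}\xi\le\frac12\int_0^r\xi$,
$$g(S)-(1-z)g(r)\le z+e^{-2nr}+\delta S\xi(S)\mathbf 1(S>r/2).$$
If $r\le8nC_0$, the last term has mean at most $\delta C_0\le e^{-2nr}$. Otherwise it has mean at most $2\delta C_0/r\le z$. Hence
$$\mathbb E\big[(g(S)-(1-z)g(r))^+\big]\le2e^{-2nr}+2z.\tag{4.1}$$

Let $s_1,\dots,s_k$ be the sizes of the waiting jobs, oldest first. Let $\Pi_m$ be the product of the first $m$ weights, so that $\Pi=\Pi_k$. Consider the potential
$$\Psi=\sum_{m=1}^k\Pi_{m-1}g(s_m)+\Pi\,g(R_i).$$
A service completion leaves $\Psi$ unchanged, because $g(0)=0$ and the newest job starts next. An arrival of size $s$ to the busy server changes $\Psi$ by $\Pi\,(g(s)+(w-1)g(R_i))$.

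Now $g'(r)/n=2e^{-2nr}+4z\xi(r)$ and $g(r)\le1+\int_0^r\xi$. By (4.1) and the hypotheses, the drift of $\Psi$ at a busy server is at most
$$\Pi\big(-4z\xi(R_i)+2z+z\xi(R_i)\big)\le-z\Pi.$$
At an idle server, $\Pi=1$ and the drift is at most $\mathbb E[g(S)]\le2$. So $\langle\Pi\rangle_t\le1+2/z$, and Jensen's inequality finishes the proof. ∎

Now fix $x$ and $\theta$ satisfying (3.1). Call a job that joins the waiting line of an LCFS server $i$ *exempt* if

- its size exceeds $x$, or
- its size exceeds $1/\theta$ and it finds $R_i>x$.

Let $W^\circ$ be $W$ minus the work of the exempt jobs that are still waiting.

**Lemma 4.3.** *Under any policy, $\theta\langle W^\circ\rangle_t\le C(1+\langle N\rangle_t)$.*

*Proof.* Apply Lemma 4.2 with
$$\xi(u)=e^{\theta\min\{u,x\}},\qquad w'=\frac z{2C_0},\qquad w''=w'(\xi(S)-1)\mathbf 1(R_i\le x).$$
The hypotheses hold because $\mathbb E[\xi(S)-1]\le\theta C_0$, and $1+\int_0^r\xi\le2\xi(r)/\theta$ for $r\le x$.

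Let $X_i$ be the work of the waiting jobs that have size at most $x$ and found $R_i\le x$. Then $\log\Pi\ge\theta X_i-N_i\log(1/w')$, so $\theta\langle X_i\rangle_t\le C(1+\langle N_i\rangle_t)$. Every other nonexempt job waiting at server $i$ has size at most $1/\theta$. Lemma 4.1 covers the jobs in service and the FCFS servers. ∎

*Proof of Theorem 3.1.* We may assume $\mathbb E[T_\pi]<\infty$, so $\mathbb E[N(t)]$ is bounded along some sequence $t\to\infty$. For every $y$,
$$\langle I\rangle_t=\varepsilon+\frac{\mathbb E[W(t)]}t\le\varepsilon+\frac{y\,\mathbb E[N(t)]}t+G(y).$$
Thus $\langle I\rangle_t\le2\varepsilon$ for arbitrarily large $t$. Fix such a $t$. Then $\langle N\rangle_t\ge n(1-2\varepsilon)\ge1$.

Let $\kappa=64\varepsilon$ and $f=e^{-\kappa W^\circ}$. Service raises $f$ at rate at least $\kappa f-\kappa I$. A job of size $s$ lowers $f$ by $f\cdot(1-e^{-\kappa s})$. This happens on arrival if the job is not exempt, and at the start of its service if it is.

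We charge every job on arrival. For an exempt job, this undercharges by at most $\kappa s\Delta$. Here $\Delta\ge0$ is any upper bound on the rise in $f$ from the job's arrival until just before its service starts. Let
$$\mathcal E=\frac1t\,\mathbb E\Big[\sum_{\text{exempt arrivals in }[0,t]}s\Delta\Big].$$
Since $f(t)\le f(0)$,
$$\big(\kappa-\mathbb E[1-e^{-\kappa S}]\big)\langle f\rangle_t\le\kappa\big(\langle I\rangle_t+\mathcal E\big).$$
The coefficient on the left is asymptotic to $\kappa^2\mathbb E[S^2]/2$, so it is at least $\kappa^2/4$. Jensen's inequality gives
$$16\varepsilon\,e^{-64\varepsilon\langle W^\circ\rangle_t}\le2\varepsilon+\mathcal E.$$
With Lemma 4.3, we conclude that
$$\mathcal E\le2\varepsilon\quad\Longrightarrow\quad\langle W^\circ\rangle_t\ge\frac1{64\varepsilon}\quad\Longrightarrow\quad\langle N\rangle_t\ge\frac{c\,\theta}\varepsilon.\tag{4.2}$$

For (a), take $\Delta=1$. Lemma 4.1 gives $\mathcal E\le G(x)+nG(x)G(1/\theta)\le\varepsilon$, so (4.2) applies.

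For (b), let $U=R_1+\sum_{i\ge2}W_i$. When an exempt job arrives, all of $W^\circ$ except $U$ is waiting beneath it at server 1. That work is still there when the job starts service. So we may take $\Delta=\min\{1,\kappa U\}$, evaluated on arrival, and
$$\mathcal E\le\kappa G(x)\langle U\rangle_t+nG(x)G(1/\theta)\le64\varepsilon\,G(x)\langle U\rangle_t+\varepsilon.$$
Either (4.2) applies, or $\langle U\rangle_t>1/(64G(x))$. In the second case, Lemma 4.1 gives $\langle N\rangle_t\ge c/G(x)$. ∎

## 5 PILE Stability Analysis

From now on, we consider PILE with admissible inputs. This section shows that PILE wastes little capacity and that blocks, once protected, rarely leak.

**Lemma 5.1.** *After the bookkeeping at any time, the following hold.*

*(a) Every block of level $j$ is at server $\chi_j$. At each server, levels are nonincreasing from the oldest block to the newest, and all live jobs precede all blocks in the service order.*

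*(b) A block whose head has size $s$ has size at most $2s\le\bar y$, where $\bar y=2\varepsilon^{-2}$.*

*(c) If a block exists or a level is active, then $V_0>nB$. In particular, $W>nB$ implies $V_0>nB$.*

*Proof.* The home $\chi_j$ changes only when a level $k\ge j$ is drained or rebuilt, and then no block of level $j$ remains. By (2.2), in mode $j$ the target holds no block of level at most $j$. So forming a block preserves (a). Each bookkeeping step thaws only the newest blocks at a server, so it also preserves (a).

Part (b) holds because a block contains at most $2B\le s$ work besides its head.

For (c), $V_0$ decreases continuously except when a block forms, when it drops by at most $2B$. A release adds at least $2B$. If $V_0\le nB$ and there is nothing to release, all levels are drained. A rebuild leaves $V_0>4nB$. ∎

The *cover* of a block is the work at its server that precedes its head in the service order. Let $y$ denote either $W_i$ or the cover of a block at server $i$. It falls at rate $1/n$ while positive, and it rises by the size of each job sent to $i$.

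Suppose $W>nB$ and $y\le B$. Heads have size at least $2B$, so $y=H_i$. Since $V_0>nB$, rule 2 does not exclude server $i$. For small $\varepsilon$, the choice of $\gamma$ gives
$$\frac\lambda{n-1}\,\mathbb E\big[(1-e^{-\gamma S})\mathbf 1(S\le B)\big]\ge\frac\gamma n.$$
Therefore
$$\operatorname{drift}(e^{-\gamma y})\le-\frac\gamma n\mathbf 1(y=0)\qquad\text{if }W>nB\text{ and }y\le B.\tag{5.1}$$
Since $e^{-\gamma B}=\varepsilon^{10}$, it follows that
$$\operatorname{drift}\big(e^{-\gamma\min\{y,B\}}\big)\le\varepsilon^{10}-\frac\gamma n\mathbf 1(y=0)\qquad\text{if }W>nB.\tag{5.2}$$

In the next two lemmas, $\sigma\le\sigma'$ are bounded stopping times and $\tau=\sigma'-\sigma$. Expectations involving them are conditional on the history at $\sigma$.

**Lemma 5.2.** *We have $\langle W\rangle_t\le C/\varepsilon$. Moreover, there is a martingale $M$ with $\mathbb E[(M(\sigma')-M(\sigma))^2]\le\mathbb E[S^2]\,\mathbb E[\tau]$ such that, if $W>nB$ throughout $(\sigma,\sigma')$,*
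$$W(\sigma')-W(\sigma)\le M(\sigma')-M(\sigma)+\frac n\gamma-\frac{\varepsilon\tau}2,\qquad \mathbb E\Big[\int_\sigma^{\sigma'}I\,du\Big]\le\frac n\gamma\big(1+\varepsilon^{10}\mathbb E[\tau]\big).$$

*Proof.* Let $\Phi=\gamma^{-1}\sum_ie^{-\gamma\min\{W_i,B\}}\in[0,n/\gamma]$. When $W>nB$, (5.2) bounds its drift by $n\varepsilon^{10}/\gamma-I$. This gives the idleness bound.

The drift of $W$ is $I-\varepsilon$, so $W+\Phi$ has drift at most $-\varepsilon/2$ when $W>nB$. Its jump at an arrival lies in $[0,S]$. Take $M$ to be the compensated sum of these jumps.

Finally, let $X=(W+\Phi-nB-n/\gamma)^+$. If $X>0$, then $W>nB$. So $X^2$ has drift at most $\mathbb E[S^2]-\varepsilon X$, which gives $\langle X\rangle_t\le\mathbb E[S^2]/\varepsilon$. ∎

Call a leak after $\sigma$ *late* if the block's cover exceeded $B$ at some time from $\sigma$ onward, and *early* otherwise.

**Lemma 5.3.** *(a) At most two of the blocks present at $\sigma$ leak early. A block formed after $\sigma$ leaks early with probability at most $e^{-\gamma a}$, given the history through its formation.*

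*(b) The total size $Z$ of the late leaks in $(\sigma,\sigma']$ satisfies*
$$\mathbb E[Z]\le\varepsilon^2\,\mathbb E[\tau],\qquad \mathbb E\big[((Z-\varepsilon\tau/2)^+)^2\big]\le\mathbb E[\tau].$$

*Proof.* (a) Only the newest block at a server can have cover at most $B$. A new block starts with cover $y>a$. By (5.1), $e^{-\gamma y}$ is a supermartingale until the cover exceeds $B$ or the block thaws. It equals 1 at a leak, so optional stopping gives the bound.

(b) Fix one of the two servers, and let $\nu$ count its late leaks in $(\sigma,\sigma']$. Among its blocks whose cover has exceeded $B$ since $\sigma$, let $y$ be the cover of the newest. Set $y=\infty$ if there is none.

The potential $e^{-\gamma\min\{y,B\}}$ starts at its minimum $\varepsilon^{10}$ and has drift at most $\varepsilon^{10}$ by (5.2). Switching to a newer block leaves $\min\{y,B\}=B$, and thawing cannot raise the potential. A late leak lowers it from 1 to $\varepsilon^{10}$. Hence
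$$\mathbb E[\nu]\le2\varepsilon^{10}\,\mathbb E[\tau].\tag{5.3}$$
Multiplying by $\bar y$ and summing over the two servers gives the first bound.

The potential returns to its minimum after each late leak. So, given the past, the gap to the next late leak is at most $8\bar y/\varepsilon$ with probability at most $32\varepsilon^7\le1/3$. Score $+1$ for each such gap and $-1$ for each longer gap. The largest partial sum $\Xi$ of these scores satisfies $\mathbb P[\Xi\ge m]\le2^{-m}$, given the history through the first late leak. Also,
$$(\bar y\nu-\varepsilon\tau/4)^+\le\bar y\,(1+\Xi)\,\mathbf 1(\nu\ge1).$$
By (5.3), the right side has second moment at most $C\varepsilon^6\mathbb E[\tau]$. Combining the two servers gives the second bound. ∎

## 6 PILE Mean Response Time Analysis

The main task is to show that $\langle V_j\rangle_t\le Cb_j$ for every $j<D$. We fix a horizon $t$ and truncate all intervals at $t$.

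### 6.1 Key Ingredients: Spells and Windows

A *$j$-spell* begins when level $j$ ceases to be drained, or at a rebuild of level at least $j$. It ends when level $j$ is next drained, or at the next rebuild of level at least $j$. Steps at the same instant are taken in their stated order, so a spell can have length zero. We measure a spell from just after its opening step to just before the release or rebuild at its end.

Level $j$ is active exactly during the $j$-spells opened by rebuilds. We call these *active spells*.

Within a $j$-spell $J$, we have $W>nB$, and blocks of level above $j$ thaw only by leaking. Define the following, with early and late measured from the start of $J$.

- $M_J$ is the increment of $M$ over $J$.
- $Z_J$ is the total size of the late leaks in $J$.
- $Y_J$ is the total size of the blocks, at most two, that are present at the start and leak early in $J$.
- $F_J$ is the total size of the blocks of level above $j$ that form in $J$ and do not leak early in $J$.

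Since $W-V_j$ is the total size of the blocks above level $j$, Lemma 5.2 gives
$$V_j(\text{end})\le V_j(\text{start})+\frac n\gamma+M_J+\Big(Z_J-\frac{\varepsilon|J|}2\Big)+Y_J-F_J.\tag{6.1}$$

A *window* is either $[0,t]$ or an active $k$-spell for some $k<D$. Write $\tau$ for its length, and condition on the history at its start. Blocks present at the start are *old*, and later ones are *new*. The window $[0,t]$ has no old blocks. In an active $k$-spell, old blocks have level above $k$, so they thaw only by leaking. Let $\Lambda$ be the total size of the old blocks that leak in the window.

By Lemma 5.1(b), within any window,
$$\mathbb E\Big[\sum_{\text{arrivals}}(\text{size})^2+\sum_{\text{new blocks}}(\text{size})^2\Big]\le5\,\mathbb E[S^2]\,\mathbb E[\tau].\tag{6.2}$$

### 6.2 Analyzing the Sizes of Rebuilds

**Lemma 6.1.** *In the following sums, $v$ ranges over the sizes of the level-$j$ rebuilds in a window.*

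*(a) For the window $[0,t]$ and any $j<D$, we have $\mathbb E[\sum v^2]\le Ct$.*

*(b) For an active $k$-spell and any $j<k$, we have $\mathbb E[\sum v]\le C\big(\mathbb E[\tau]/b_j+\mathbb E[\Lambda]\big)$.*

*The constants do not depend on $A$.*

*Proof.* Each such rebuild ends a $j$-spell $J$. Let $v'$ be the value of $v_j$ during $J$, so that $v>b_j+2v'$.

If $J$ is active, then $V_j(\text{start})=v'$, and we set $y_J=0$. Otherwise, $V_j(\text{start})\le nB+y_J$, where $y_J$ is the size of the arrival or released block that opened $J$. Since $b_j/2\ge nB+n/\gamma$, in both cases (6.1) gives
$$v/2\le M_J^++(Z_J-\varepsilon|J|/2)^++y_J+Y_J.$$

The term $y_J+Y_J$ is the sum of at most three sizes of jobs or blocks. No job or block is counted for two different $j$-spells. Let $\Lambda_J$ be the part due to old blocks, and write the bound as $v\le X_J+2\Lambda_J$. Then $\sum_J\Lambda_J\le\Lambda$. The spells are disjoint, so Lemmas 5.2 and 5.3 and (6.2) give
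$$\mathbb E\Big[\sum_JX_J^2\Big]\le C\,\mathbb E[\tau].$$

Part (a) follows because $\Lambda=0$. For (b), either $v\le4\Lambda_J$ or $v\le2X_J$. In the second case $v\le4X_J^2/b_j$, because $v>b_j$. ∎

### 6.3 Analyzing the Lengths of Active Spells

Let $Q_k=\sum_{j=0}^kq_j$, and note that $Q_k\le D^2/\varepsilon$.

**Lemma 6.2.** *Let $A$ be a sufficiently large constant. If $J_0$ is an active $k$-spell opened by a rebuild of size $v$, then its length satisfies*
$$\mathbb E[\tau]\le CQ_k\big(v+\mathbb E[Y_{J_0}]\big).$$

*Proof.* Take $J_0$ as the window. For $i<k$, let $\Sigma_i$ be the total size of the level-$i$ rebuilds in it, and set $\Sigma_k=v$. Throughout the window, PILE is in some mode $j\le k$. We bound separately the time when the target is ready and the time when it is not.

*Step 1: the target is ready.* Let $\tau_j$ be the time in mode $j$ with a ready target. This time lies within the active $j$-spells $J$ of the window. By Lemma 5.3(a),
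$$\mathbb E\Big[\sum_JF_J\Big]\ge(1-e^{-\gamma a})\,\lambda\,r_{j+1}\,\mathbb E[\tau_j].$$

Let $u_J$ be the size of the rebuild that opens $J$. Then $u_J\ge b_j\ge n/\gamma$ and $\sum_Ju_J=\sum_{i=j}^k\Sigma_i$. Since $V_j\ge0$, (6.1) gives
$$F_J\le2u_J+M_J+Z_J+Y_J.$$
We sum this over $J$, using three facts.

- The sum of the $M_J$ has mean zero.
- The sum of the $Z_J$ has mean at most $\varepsilon^2\mathbb E[\tau]\le\mathbb E[\tau]/b_j$.
- Each block in $Y_J$ is either old and counted in $\Lambda$, or new. A new block of size $y$ satisfies $y\le u_J+y^2/b_j$, and (6.2) bounds the sum of the squares.

The result is
$$\mathbb E[\tau_j]\le\frac C{r_{j+1}}\Big(\sum_{i=j}^k\mathbb E[\Sigma_i]+\frac{\mathbb E[\tau]}{b_j}+\mathbb E[\Lambda]\Big).\tag{6.3}$$

*Step 2: the target is not ready.* There are three possible reasons.

First, the target may be idle. By Lemma 5.2, this takes expected time at most $C+C\varepsilon^{10}\mathbb E[\tau]$.

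Second, the job in service may have at most $a$ work left. Each job arriving in the window spends at most $na=1/4$ time in this state. Earlier jobs receive at most $v+\Lambda$ service in total. So this takes expected time at most $\mathbb E[\tau]/4+n(v+\mathbb E[\Lambda])$.

Third, the target's live work $H$ may exceed $2B$. The excess $(H-2B)^+$ then falls at rate $1/n$. Dispatching never raises the excess, because rule 2 leaves $H\le2B$ and $\chi_0$ is not the target. A block released within the window has level at most the resulting mode, so by (2.2) it is not at the target. The excess can therefore rise only at three kinds of event.

- At a rebuild, including the opening one, it rises to at most the size of the rebuild.
- When an active level is drained, it rises to at most $nB$. This ends an active spell $J$, and $nB\le u_J$.
- At a leak, it rises by at most the size of the block. The expected total size of leaks is at most $\mathbb E[\Lambda]+2r_1\mathbb E[\tau]$.

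The first two kinds contribute at most $2\sum_{i\le k}(i+1)\Sigma_i\le2\sum_{i\le k}q_i\Sigma_i$. Also, $r_1\le G(2B)\to0$. So for small $\varepsilon$, the expected time with a target that is not ready is at most
$$\frac12\mathbb E[\tau]+C\Big(\sum_{i\le k}q_i\mathbb E[\Sigma_i]+\mathbb E[\Lambda]\Big).\tag{6.4}$$

*Step 3: combining the bounds.* Sum (6.3) over $j\le k$, add (6.4), and apply Lemma 6.1(b) to each $\Sigma_i$ with $i<k$. This gives
$$\mathbb E[\tau]\le C\Big(q_kv+\mathbb E[\tau]\sum_{j\le k}\frac{q_j}{b_j}+Q_k\mathbb E[\Lambda]\Big),$$
where $C$ does not depend on $A$. By Lemma 5.3, $\mathbb E[\Lambda]\le\mathbb E[Y_{J_0}]+\varepsilon^2\mathbb E[\tau]$. By (2.1), the total coefficient of $\mathbb E[\tau]$ on the right is then at most $C(3/A+\varepsilon D^2)$. For large $A$ and small $\varepsilon$, this is at most $1/2$. Since $\tau\le t$, we may rearrange to obtain the claim. ∎

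**Lemma 6.3.** *For every $k<D$, we have $\langle V_k\rangle_t\le Cb_k$.*

*Proof.* The rebuild step keeps $V_k\le b_k+2v_k$. Let $J$ range over the active $k$-spells in $[0,t]$, with opening sizes $u_J$. By Lemma 6.2,
$$t\langle v_k\rangle_t=\mathbb E\Big[\sum_Ju_J|J|\Big]\le CQ_k\,\mathbb E\Big[\sum_J(u_J^2+Y_J^2)\Big].$$
These spells are opened by rebuilds of levels $k,\dots,D-1$. By Lemma 6.1(a) and (6.2), the last expectation is at most $C(D-k)t$. Finally, $(D-k)Q_k\le b_k$, because $m_j\ge D-k$ for $j\le k$. ∎

### 6.4 From Work to Mean Response Time

**Theorem 6.4.** *For admissible inputs and small $\varepsilon$,*
$$\mathbb E[T_{\rm PILE}]\le C\Big(b_0+B\sum_{j=1}^{D-1}\frac{b_j}{h_j}+\frac B{\varepsilon h_D}\Big)\quad\text{if }D\ge1,$$
*and $\mathbb E[T_{\rm PILE}]\le C/\varepsilon$ if $D=0$.*

*Proof.* Take $z$ from Lemma 4.2 with $\xi\equiv1$. Fix $s_0>0$ with $\mathbb P[S\le s_0]\le z/8$, and call jobs of size at most $s_0$ *tiny*.

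PILE dispatches all sizes in $(0,B]$ in the same way, and $\mathbb P[S\le B]\ge1/2$. So a job sent to a given server is tiny with conditional probability at most $z/4$. Set $w'=2$ for tiny jobs and $w'=z/2$ for the others, with $w''=0$. Lemma 4.2 then shows that at each LCFS server,
$$\langle\text{number of tiny waiting jobs}\rangle_t\le C\big(1+\langle\text{number of other waiting jobs}\rangle_t\big).$$

At most $V_0/s_0$ live waiting jobs are not tiny. Each block contains at most $1+2B/s_0$ jobs that are not tiny, and there are at most $V_j/h_j$ blocks of level $j$. At an FCFS server, $W_i\le V_0$ and Lemma 4.1 applies. Hence
$$\langle N\rangle_t\le C\Big(1+\langle V_0\rangle_t+B\sum_{j=1}^D\frac{\langle V_j\rangle_t}{h_j}\Big).$$
Now use Lemma 6.3 for $j<D$ and Lemma 5.2 for $V_D=W$. ∎

*Proof of Theorem 3.2.* Here $h_j=2^jB$. Substitute the definitions of $b_j$ and $q_j$ into Theorem 6.4 and sum the geometric series. Since $m_j$ is nonincreasing, for every $D\ge0$ this gives
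$$\mathbb E[T_{\rm PILE}]\le CB\Big(1+\sum_{j=1}^D\frac{m_{j-1}}{h_jr_j}+\frac1{\varepsilon h_{D+1}}\Big).\tag{6.5}$$

Now consider the SRPT queue, and let $W_{<x}$ be its work in jobs of original size below $x$. This is at least the work of an M/G/1 queue that receives only those jobs. By the Pollaczek–Khinchine formula [16],
$$\mathbb E[W_{<x}]\ge\frac{\lambda\,\mathbb E[S^2\mathbf 1(S<x)]}{2(\varepsilon+G(x))}.$$
Each job contributes at most 1 to $\sum_{j\ge1}W_{<h_j}/(2h_j)$. By Little's law,
$$\mathbb E[T_{\rm SRPT}]\ge c\sum_{j\ge1}\frac1{h_j(\varepsilon+G(h_j))}.\tag{6.6}$$
We have $G(h_j)\le r_j+\varepsilon$, $r_{D+1}<\varepsilon$, and $\mathbb E[T_{\rm SRPT}]\ge1$. Therefore
$$\mathbb E[T_{\rm SRPT}]\ge c\Big(1+\sum_{j=1}^D\frac1{h_jr_j}+\frac1{\varepsilon h_{D+1}}\Big).$$
Since $B=O(L)$ and $m_j\le D=O(L)$, comparing with (6.5) proves the first claim.

Suppose (3.2) holds. For $1\le j\le D$, we have $r_j\le G(h_j)\le2r_j$, so
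$$\frac1{h_jr_j}\le\frac{C\,2^{-\eta(D-j)}}{h_Dr_D}.$$
Since $m_{j-1}\le(D-j+1)^2$, the sum in (6.5) is at most $C/(h_Dr_D)$. This proves the second claim. ∎

*Proof of Theorem 3.3.* PILE with $D=1$ needs only one LCFS server. For it, Theorem 6.4 reads
$$\mathbb E[T_{\rm PILE}]\le C\Big(L+\frac1{r_1}+\frac L{\varepsilon h}\Big).\tag{6.7}$$

*(a)* Here $G(x)=\Theta(x^{1-\alpha})$. We first check the order of SRPT, known from [3], under our tail assumption. The lower bound is (6.6). For the upper bound, SRPT is no worse than nonpreemptive priority by dyadic size class [2]. Cobham's formula [16] then gives
$$\mathbb E[T_{\rm SRPT}]\le1+C\sum_{j\ge0}\frac{2^{-j\alpha}}{(\varepsilon+2^{-j(\alpha-1)})^2}=O\big(\varepsilon^{-(\alpha-2)/(\alpha-1)}\big).$$

For $\ell\ge2$, the upper bound on $\mathbb E[T^*]$ now follows from Theorem 3.2, since (3.2) holds with $\eta=\alpha-2$. For $\ell=1$, take $h=(L/\varepsilon)^{1/\alpha}$. Then $r_1=\Theta((\varepsilon/L)^{1-1/\alpha})\ge\varepsilon$, and (6.7) gives the upper bound.

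For the lower bounds, let $\zeta=(\alpha-2)/2$ and $\theta=\zeta(\log x)/x$, with $x$ large. Since $(\log s)/s$ decreases for $s\ge e$,
$$e^{\theta\min\{s,x\}}\le\max\{s,e\}^\zeta.$$
As $\mathbb E[S^{2+\zeta}]<\infty$, condition (3.1) holds with $C_0$ independent of $x$.

- For $\ell\ge2$, take $x$ to be a large constant times $\varepsilon^{-1/(\alpha-1)}$ and apply Theorem 3.1(a).
- For $\ell=1$, take $x=(L/\varepsilon)^{1/\alpha}$. Then $G(x)G(1/\theta)=\varepsilon^{2-2/\alpha+o(1)}=o(\varepsilon)$, so Theorem 3.1(b) applies. Both $\theta/\varepsilon$ and $1/G(x)$ have order $(L/\varepsilon)^{1-1/\alpha}$.

*(b)* Take $h=x_0(L/2)^{1/\beta}$. For small $\varepsilon$, we have $h\ge2B$ and $r_1\ge\sqrt\varepsilon$, so (6.7) gives the upper bound.

For the lower bound, take $x=x_0(2L)^{1/\beta}$ and $\theta=L/x$. Then $\theta\min\{s,x\}\le\frac12(s/x_0)^\beta$, so (3.1) holds with a fixed $C_0$. Also, $G(x)=\varepsilon^{2-o(1)}$. Theorem 3.1(a) completes the proof. ∎

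## 7 Conclusion

The $\Omega(1/\varepsilon)$ lower bound of [1] does not extend from FCFS to all nonpreemptive, size-blind servers. With two LCFS servers and finite-variance sizes, dispatching alone comes within a factor $O(L^2)$ of SRPT in heavy traffic. For power-law tails, the best possible factor is $\Theta(L)$. There, the first and second LCFS servers each improve the exponent of $1/\varepsilon$, and further ones change at most the constant.

We do not know whether the factor $O(L)$ can be achieved for every finite-variance distribution, without (3.2). The leading constants in Theorem 3.3 also remain open.

## References

[1] R. Xie, I. Grosof, and Z. Scully. Heavy-traffic optimal size- and state-aware dispatching. *Proc. ACM Meas. Anal. Comput. Syst.* 8(1), 2024. arXiv:2312.16377.

[2] L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research* 16(3), 1968.

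[3] M. Lin, A. Wierman, and B. Zwart. Heavy-traffic analysis of mean response time under shortest remaining processing time. *Performance Evaluation* 68(10), 2011.

[4] D. G. Down and R. Wu. Multi-layered round robin routing for parallel servers. *Queueing Systems* 53, 2006.

[5] I. Grosof, Z. Scully, and M. Harchol-Balter. Load balancing guardrails: Keeping your heavy traffic on the road to low response times. *Proc. ACM Meas. Anal. Comput. Syst.* 3(2), 2019.

[6] R. Xie, E. Hyytiä, and R. Righter. Size-aware dispatching to fluid queues. arXiv:2509.21693, 2025.

[7] E. Hyytiä, A. Penttinen, and S. Aalto. Size- and state-aware dispatching problem with queue-specific job sizes. *European J. Operational Research* 217(2), 2012.

[8] E. Hyytiä, S. Aalto, and A. Penttinen. Minimizing slowdown in heterogeneous size-aware dispatching systems. *ACM SIGMETRICS*, 2012. arXiv:1203.5040.

[9] L. Huang, S. Moeller, M. J. Neely, and B. Krishnamachari. LIFO-Backpressure achieves near optimal utility-delay tradeoff. *WiOpt*, 2011.

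[10] V. Limic. A LIFO queue in heavy traffic. *Annals of Applied Probability* 11(2), 2001.

[11] J. F. C. Kingman. The first birth problem for an age-dependent branching process. *Annals of Probability* 3(5), 1975.

[12] Y. Chen and J. Dong. Scheduling with service-time information: The power of two priority classes. arXiv:2105.10499, 2021.

[13] C. Liu, T. Lykouris, J. Shen, and A. Wierman. Sparse predict and demote: Optimal scheduling with minimal size advice. arXiv:2611.10293, 2026.

[14] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms* 1(4), 1980.

[15] Z. Scully, I. Grosof, and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proc. ACM Meas. Anal. Comput. Syst.* 4(3), 2020.

[16] M. Harchol-Balter. *Performance Modeling and Design of Computer Systems*. Cambridge University Press, 2013.
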